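# Does Hamiltonian Monte Carlo need smoothness to outperform the Metropolis-adjusted Langevin algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from $e^{-f}$ on $\mathbb R^d$ when $f$ is convex and $G$-Lipschitz, with no continuity assumption on its gradient. Let $R^2$ be the Poincaré constant and $\kappa=G^2R^2$. From a warm start, the Metropolis-adjusted Langevin algorithm (MALA) can need $\Omega(\kappa)$ gradient evaluations, and the best previous upper bound we know of, for any sampler, is $\tilde O(\kappa)$. We prove that Metropolized Hamiltonian Monte Carlo (HMC) with the leapfrog integrator and independent exponential step-sizes needs only $\tilde O(\kappa^{3/4})$ evaluations, with a matching lower bound for step-sizes up to order $1/G$. We then give a variant with state-dependent step-sizes that needs $\tilde O(\kappa^{1/2})$ evaluations, and show that every first-order algorithm needs $\Omega(\kappa^{1/2})$. This determines the warm-start query complexity of Lipschitz log-concave sampling up to logarithms. Both upper bounds are polylogarithmic in the accuracy. A key step is that, with exponential step-sizes, the leapfrog energy error is exactly the difference of a forward and a backward martingale.

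## 1 Introduction

Hamiltonian Monte Carlo is usually explained through the accuracy of its integrator. The leapfrog scheme has second order, so long trajectories nearly conserve energy, and the chain travels ballistically where MALA diffuses. Chen, Gatmiry and Jiang [CGJ] turned this explanation into a theorem. They obtained a gradient complexity of order $d^{1/4}$ from a warm start, provided that the Hessian of the potential is Lipschitz in Frobenius norm. Both halves of their proof, the proposal overlap and the acceptance rate, use third derivatives.

Many log-concave targets do not even have a continuous gradient. Examples include Laplace and total variation priors, hinge and quantile losses, and penalized constraints. When a leapfrog step crosses a kink of such a potential, its energy error is of first order in the step-size, as for a random walk proposal. The usual explanation then predicts no advantage for HMC.

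This raises two questions. Does Metropolized HMC still outperform MALA on such targets? And how large an advantage can any gradient-based sampler have? We answer both in the worst case over convex Lipschitz potentials.

### 1.1 Related work

For $L$-smooth and $m$-strongly convex potentials, MALA mixes from a warm start in $\tilde\Theta(\sqrt d\,L/m)$ steps in the worst case [WSC]. The warm start required by [CGJ] can be computed with the same $d^{1/4}$ dependence [ZAC]. Bou-Rabee [B] and Oberdörster [O] proved accelerated bounds for discretized HMC, again assuming a Lipschitz Hessian.

For exact dynamics, ballistic convergence on log-concave targets is due to Cao, Lu and Wang [CLW] and Lu and Wang [LW]; see also Eberle and Lörler [EL]. The rate in [LW] for the bouncy particle sampler [PW, BVD] loses a factor $\sqrt d$. For Lipschitz gradients, proximal samplers with reflections reach $\tilde O(d^{1/4}\sqrt{L/m})$ from a warm start [CCLZ, YGC]. For well-conditioned smooth targets at constant accuracy, the query complexity is subpolynomial in $d$ [OAI], and a lower bound $\exp(c(\log d)^{1/3})$ holds even from a warm start [ZS].

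For Lipschitz potentials, proximal samplers need $\tilde O(\kappa)$ queries [GLL, FYC]. Gopi, Lee and Liu [GLL] also prove a lower bound for finite sums, in a model where each query sees one summand. It does not apply to exact gradients. We are not aware of an earlier $\kappa^{1-c}$ bound in this setting.

Several ideas below are borrowed:

- The change of measure along a leapfrog trajectory comes from [CGJ].
- Testing the dynamics against $p\cdot\nabla\phi(q)$ and applying Bochner's identity comes from hypocoercivity [DMS, CLW].
- Forward–backward martingale decompositions go back to Lyons and Zheng [LZ].
- Our second algorithm adds one coordinate to the bouncy particle sampler. Other jump processes that approximate Hamiltonian motion appear in [MRZ].
- Our general lower bound uses a maximum of linear forms, as in Nemirovski and Yudin [NY].

### 1.2 Our contribution

Table 1 summarizes the results. *Jittered HMC* is ordinary Metropolized HMC in which the step-size is redrawn at every leapfrog step. *Balanced HMC* uses the same two operations, drifts and kicks, but chooses their lengths from the current state and has no Metropolis step.

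| Algorithm | Upper bound | Lower bound |
|---|---|---|
| MALA | | $\kappa$ (Theorem 3a) |
| Proximal sampler | $\kappa$ [GLL, FYC] | |
| Jittered HMC | $\kappa^{3/4}$ (Theorem 1) | $\kappa^{3/4}$ (Theorem 3b) |
| Balanced HMC | $\kappa^{1/2}$ (Theorem 2) | |
| Any first-order algorithm | | $\kappa^{1/2}$ (Theorem 3c) |

*Table 1. Gradient evaluations from a warm start for convex Lipschitz potentials, up to logarithmic factors.*

Unlike [CGJ], we need log-concavity, and on smooth targets the bounds of Section 1.1 can be smaller than ours. We do not treat cold starts or deterministic step-sizes.

Section 2 defines the algorithms and Section 3 states the results. Section 4 proves that both algorithms move ballistically, and Section 5 controls the acceptance rate. Section 6 contains the lower bounds and Section 7 gives examples.

## 2 Preliminaries

### 2.1 Markov chain basics

A Markov kernel $P$ that is reversible for $\mu$ has the Dirichlet form
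$$\mathcal E(u)=\tfrac12\iint (u(x)-u(y))^2\,\mu(dx)P(x,dy).$$
Its lazy version is $(I+P)/2$. An initial law $\mu_0$ is $M$-warm if $\mu_0\le M\mu$. The *gradient complexity* is the expected number of gradient evaluations that the lazy chain needs to come within total variation (TV) distance $\epsilon$ of $\mu$.

### 2.2 Regularity of the target

**Assumption 1.** The target is $\mu\propto e^{-f}$ with $f(q)=F(q)+\frac m2|q|^2$, where $m\ge0$ is known and $F$ is convex and $G$-Lipschitz. Moreover, $\operatorname{Var}_\mu(u)\le R^2\int|\nabla u|^2d\mu$ for all smooth $u$, and $\kappa:=G^2R^2\ge1$.

If $m>0$, one may take $R^2=1/m$. If $m=0$, then $\kappa\ge d$, because $d=\mathbb E[(q-\mathbb Eq)\cdot\nabla f]\le\sqrt d\,RG$. The gradient of $F$ exists almost everywhere, and our algorithms almost surely evaluate it only where it exists.

### 2.3 HMC basics

Let $\mathcal H(q,p)=f(q)+|p|^2/2$ and $\pi\propto e^{-\mathcal H}$. A leapfrog step of size $s$ sends $z=(q,p)$ to $z'=(q',p')$, where
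$$v=p-\tfrac s2g,\qquad q'=q+sv,\qquad p'=v-\tfrac s2g',\qquad g=\nabla f(q),\quad g'=\nabla f(q').\tag{1}$$
Each of the three updates preserves volume. Write $\bar z=(q,-p)$. A step of the same size sends $\bar z'$ to $\bar z$.

**Jittered HMC** has parameters $h$ and $K$. One iteration from $q_0$ is as follows.

1. Draw $p_0\sim\mathcal N(0,I_d)$, an index $k$ uniform in $\{1,\dots,K\}$, and exponential variables $s_1,\dots,s_K$ of mean $h$, all independently.
2. Compute $z_1,\dots,z_k$ by leapfrog steps of sizes $s_1,\dots,s_k$.
3. Move to $q_k$ with probability $\min\{1,e^{-\Delta_k}\}$, where $\Delta_k=\mathcal H(z_k)-\mathcal H(z_0)$.

Let $\mathbb P$ be the law of the trajectory when $z_0\sim\pi$. The map $(z_0,s_1,\dots,s_j)\mapsto(\bar z_j,s_j,\dots,s_1)$ is an involution that preserves volume and the law of the steps. This gives the following property, which also shows that the chain is reversible.

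> **Reversal.** Under $\mathbb Q_j:=e^{-\Delta_j}\mathbb P$, the trajectory $(\bar z_j,\dots,\bar z_0)$ with steps $s_j,\dots,s_1$ has the law that $(z_0,\dots,z_j)$ with steps $s_1,\dots,s_j$ has under $\mathbb P$.

MALA is the case of a single step of deterministic size $h$.

**Balanced HMC** has a parameter $\Lambda$ and one extra scalar variable $r$. One iteration from $q$ is as follows.

1. Draw $(p,r)\sim\mathcal N(0,I_{d+1})$, an exponential time $T$ of mean $R$, and a Poisson process of rate $\Lambda$ on $[0,T]$.
2. Between Poisson times, follow the explicit flow $\dot q=p$, $\dot p=-mq$, $\dot r=G$.
3. At each Poisson time, evaluate $g=\nabla F(q)$ and $\omega=g\cdot p+Gr$. With probability $\min\{1,\omega_+/\Lambda\}$, apply the kick
$$(p,r)\leftarrow(p,r)-\alpha\,(g,G),\qquad\alpha=\frac{2\omega}{|g|^2+G^2}.\tag{2}$$
4. Return the position at time $T$.

Up to its initial value, $r/G$ is the elapsed time minus the sum of the kick lengths $\alpha$. Kicks become more likely and longer when they have fallen behind the drifts.

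### 2.4 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of the relevant stationary measure, using the Frobenius norm on matrices. The Langevin generator is $\mathcal L\phi=\operatorname{tr}\nabla^2\phi-\nabla f\cdot\nabla\phi$. The letters $c,C$ denote positive universal constants.

## 3 Main results

Fix $\epsilon\in(0,1)$ and an $M$-warm initial law. Put $\ell=C_0\log(2\kappa M/\epsilon)$. Below, $c_0\le1/200$ is a small universal constant, and $C_0$ is a large one chosen after $c_0$.

**Theorem 1 (Metropolized HMC).** *Let Assumption 1 hold with $m=0$, and set*
$$h=\frac{c_0}{G\,\ell^3\kappa^{1/4}},\qquad K=\lceil R/h\rceil .$$
*Lazy jittered HMC is within TV distance $\epsilon$ of $\mu$ after $O(\log(2M/\epsilon))$ iterations. Its gradient complexity is $O(\kappa^{3/4}\ell^4)$.*

**Theorem 2 (Balanced HMC).** *Let Assumption 1 hold and set $\Lambda=2G\sqrt\ell$. Lazy balanced HMC is within TV distance $\epsilon$ of $\mu$ after $O(\log(2M/\epsilon))$ iterations. Its gradient complexity is $O(\kappa^{1/2}\ell^{3/2})$.*

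When $m>0$, Theorem 2 gives $\tilde O(1+G/\sqrt m)$ evaluations in every dimension.

**Theorem 3 (Lower bounds).** *Let $\kappa$ be sufficiently large and $\epsilon=1/10$. In (a) and (b), the target on $\mathbb R^2$ has potential $|x|+|y|/\rho$, so that $G=\sqrt2$, $R=2\rho$ and $\kappa=8\rho^2$, and the initial law is a fixed $2$-warm law.*

*(a) For every step-size, MALA has gradient complexity at least $c\kappa$.*

*(b) For every $h\le1$ and every $K$, jittered HMC has gradient complexity at least $c\kappa^{3/4}/\log^4\kappa$.*

*(c) Consider any randomized algorithm that receives one draw from an unknown $10$-warm law and queries values and subgradients of $F$. Suppose that it has TV error at most $\epsilon$ on all targets satisfying Assumption 1 with $G^2R^2\le\kappa$. Then on some instance of dimension $O(\sqrt\kappa)$ it makes at least $c\sqrt\kappa$ queries in expectation. This holds both for $m=0$ and for $m=R=1$.*

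**Main proof strategy.** Without a continuous Hessian we have no control of the Jacobian of the proposal, so we do not bound the overlap of nearby proposals. We bound the Dirichlet form by duality instead.

By Appendix A, we may assume in the upper bounds that $F$ is $C^\infty$ with bounded Hessian, at the price of doubling $M$ and the Poincaré constant. No estimate will depend on the size of the Hessian. In this case $C_c^\infty$ is a core for $\mathcal L$ [BGL, Section 3.2]. By the Poincaré inequality, $\mathcal L(C_c^\infty)$ is then dense among the mean-zero functions of $L^2(\mu)$.

**Lemma 1.** *Let $C_1\ge1$ and $\gamma\ge0$. Suppose that a reversible kernel satisfies*
$$|\langle u,\mathcal L\phi\rangle|\le\Big(C_1\sqrt{\mathcal E(u)}+\tfrac12\|u\|+\gamma\|u\|_\infty\Big)\|\mathcal L\phi\|\tag{3}$$
*for all bounded mean-zero $u$ and all $\phi\in C_c^\infty$. Then after $n$ lazy steps from an $M$-warm start, the TV distance to $\mu$ is at most $M(e^{-n/(32C_1^2)}+2\gamma)$.*

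*Proof.* Taking the supremum over $\phi$ gives $\|u\|^2\le8C_1^2\mathcal E(u)+8\gamma^2\|u\|_\infty^2$. Let $1+u_n$ be the density after $n$ lazy steps. Then $\|u_n\|_\infty\le M$. The lazy kernel has spectrum in $[0,1]$, so $\|u_{n+1}\|^2\le\|u_n\|^2-\mathcal E(u_n)/2$. Hence $\|u_n\|^2\le M^2e^{-n/(16C_1^2)}+8\gamma^2M^2$. The TV distance is at most $\|u_n\|/2$. ∎

To analyze jittered HMC, we replace each step $s_j$ by $\min\{s_j,S\}$, where $S=h\ell$. This changes an iteration with probability at most $Ke^{-\ell}$ and preserves the reversal property. A capped step satisfies
$$\mathbb E\,\Phi(s)-\Phi(0)=h\,\mathbb E[\Phi'(s)\mathbf 1_{s<S}]\qquad\text{for all }\Phi\in C^1.\tag{4}$$
Put $\theta=SG$ and $\delta=60Ke^{-\ell}$. For large $C_0$, the parameters of Theorem 1 satisfy
$$\theta\ell^2\le c_0,\qquad R\le Kh\le2R,\qquad K\theta\ge\ell\ge1,\qquad K\theta^3\ell^3\le2c_0^2,\qquad Ke^{-\ell}\le c_0.\tag{5}$$
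Call a state $(q,p)$ *regular* if $f(q\pm p/G)\le f(q)+\ell$ for both signs. This notion is invariant under $z\mapsto\bar z$.

**Lemma 2 (One leapfrog step).** *The irregular states have $\pi$-measure at most $15e^{-\ell}$. If $z$ is regular and $0\le t\le s\le S$, then in the notation of (1),*
$$|\nabla f(q+tv)\cdot v|\le4G\ell ,$$
*and the energies of $(q+tv,v)$ and of $z'$ are within $9c_0$ of $\mathcal H(z)$.*

**Lemma 3 (Acceptance rate).** *With $\mathbb P$-probability at least $1-\delta$, all of $z_0,\dots,z_K$ are regular and $\max_{j\le K}|\Delta_j|\le50c_0$.*

**Lemma 4 (Jittered HMC is ballistic).** *Jittered HMC with capped steps satisfies (3) with $C_1=C$ and $\gamma=C\sqrt{K\delta}$.*

For balanced HMC we first study the *ideal process*, in which the kick (2) occurs at rate $\omega_+$ in place of $\min\{\omega_+,\Lambda\}$.

**Lemma 5 (Balanced HMC is ballistic).** *An iteration with the ideal process is reversible for $\mu$ and satisfies (3) with $C_1=C$ and $\gamma=0$.*

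### 3.1 Proofs of Theorems 1 and 2

By Lemmas 1 and 4, the error of jittered HMC after $n$ iterations is at most
$$CM\big(e^{-cn}+Ke^{-\ell/2}\big)+nKe^{-\ell}.$$
Since $K\le2\ell^3\kappa^{3/4}/c_0$, this is at most $\epsilon$ for $n=\lceil C\log(2M/\epsilon)\rceil$ and large $C_0$. An iteration uses at most $K+1$ gradients. This proves Theorem 1.

By Lemmas 1 and 5, the ideal balanced chain has error at most $CMe^{-cn}$. It can be coupled with the algorithm until it makes a kick from the excess rate $(\omega-\Lambda)_+$. Its law is always dominated by $2M$ times its stationary law (Section 4.2). Under that law, $\omega$ given $q$ is a centered Gaussian of variance at most $2G^2$, so $\mathbb E(\omega-\Lambda)_+\le Ge^{-\ell}$. The coupling therefore fails with probability at most $2MnRGe^{-\ell}\le\epsilon/2$. The expected number of gradients is at most $nR\Lambda$. This proves Theorem 2. ∎

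## 4 Ballistic motion

### 4.1 Intermediate results

Fix $\phi\in C_c^\infty$, and put
$$Z=\nabla\phi,\qquad B=\|\mathcal L\phi\|,\qquad a(q,p)=p^\top\nabla^2\phi(q)\,p-\nabla f(q)\cdot Z(q).$$
Thus $a$ is the derivative of $p\cdot Z(q)$ along the exact Hamiltonian flow. Integration by parts gives Bochner's identity
$$B^2=\|\nabla^2\phi\|^2+\int Z^\top\nabla^2f\,Z\,d\mu.\tag{6}$$
Both terms are nonnegative, so each is at most $B^2$. From $\|Z\|^2=-\langle\phi,\mathcal L\phi\rangle$, the Poincaré inequality and Gaussian moments,
$$\|Z\|\le2RB,\qquad\mathbb E_\pi[a\mid q]=\mathcal L\phi,\qquad\|a\|^2=B^2+2\|\nabla^2\phi\|^2\le3B^2.\tag{7}$$

The function $X=Z\cdot\nabla F$ measures the effect of a kick on $p\cdot Z$. Its norm is only bounded by $2\sqrt\kappa B$, and it changes abruptly near kinks of $F$. Convexity nevertheless keeps it close to a slowly varying function.

**Lemma 6.** *There is $Y\in C_c^\infty$ with $\|X-Y\|\le2B$ and $\|\nabla Y\|\le2GB$.*

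*Proof.* First let $Y$ solve $Y-G^{-2}\mathcal LY=X$. Then
$$N^2:=\|X-Y\|^2+G^{-2}\|\nabla Y\|^2=\langle X,X-Y\rangle=G^{-2}\langle\nabla X,\nabla Y\rangle .$$
We have $\nabla X=\nabla^2F\,Z+\nabla^2\phi\,\nabla F$ and $0\preceq\nabla^2F\preceq\nabla^2f$. By (6) and the core property, $\int\nabla Y^\top\nabla^2F\,\nabla Y\,d\mu\le\|\mathcal LY\|^2$. Cauchy–Schwarz for the form $\nabla^2F$ now gives
$$N^2\le G^{-2}\big(B\|\mathcal LY\|+GB\|\nabla Y\|\big)=B\big(\|X-Y\|+G^{-1}\|\nabla Y\|\big)\le\sqrt2\,BN .$$
So $N\le\sqrt2B$. Finally, approximate $Y$ in $H^1(\mu)$ by a function in $C_c^\infty$. ∎

### 4.2 Proof of Lemma 5

**Reversibility.** Write $\zeta=(q,p,r)$, $\widehat{\mathcal H}=\mathcal H+r^2/2$ and $\hat\pi\propto e^{-\widehat{\mathcal H}}$. The flow preserves volume and changes $\widehat{\mathcal H}$ at rate $\omega$. The kick is the reflection of $(p,r)$ with normal $(g,G)$. It preserves volume and $\widehat{\mathcal H}$, and changes the sign of $\omega$. The quantity $(m|q|^2+|p|^2+r^2)^{1/2}$ grows at rate at most $G$, so the process does not explode.

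Start from $\hat\pi$. A path on $[0,t]$ is determined by $\zeta_0$ and its kick times $t_i$, which have density
$$\hat\pi(\zeta_0)\,\exp\Big(-\int_0^t\omega_+(\zeta_s)\,ds\Big)\prod_i\omega_+(\zeta_{t_i-}).$$
Reverse time and negate $(p,r)$. This is a volume-preserving map on paths. It leaves the product unchanged, replaces $\omega_+$ by $\omega_-$ in the integral, and replaces $\hat\pi(\zeta_0)$ by $\hat\pi(\zeta_t)$. Since $\int_0^t(\omega_+-\omega_-)\,ds=\widehat{\mathcal H}(\zeta_t)-\widehat{\mathcal H}(\zeta_0)$, the density is unchanged. Hence $\hat\pi$ is stationary and $(q_0,q_t)$ is exchangeable.

**The dual bound.** Let $\mathcal A$ be the generator of the ideal process. With $Y$ from Lemma 6, define
$$\psi(\zeta)=p\cdot Z(q)-\frac rG\,Y(q).$$
A kick changes $\psi$ by $-\alpha(X-Y)$. This is the purpose of $r$: without it, the change would be $-\alpha X$. With $\xi=\omega/\sqrt{|g|^2+G^2}$, we get
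$$\mathcal A\psi=a+(1-2\xi_+^2)(X-Y)-\frac rG\,p\cdot\nabla Y .$$
Given $q$, the variable $\xi$ is standard Gaussian. Therefore
$$\mathbb E[\psi\mid q]=0,\qquad\mathbb E[\mathcal A\psi\mid q]=\mathcal L\phi,\qquad\|\mathcal A\psi\|\le CB .$$
Also $\|\psi\|\le2\|Z\|+2B/G\le CRB$.

Since $T$ is exponential with mean $R$, Dynkin's formula gives $\mathbb E[(\psi-R\mathcal A\psi)(\zeta_T)\mid\zeta_0]=\psi(\zeta_0)$. Multiplying by $u(q_0)$ and averaging gives zero. On the other hand, by stationarity,
$$\mathbb E[u(q_T)(\psi-R\mathcal A\psi)(\zeta_T)]=-R\langle u,\mathcal L\phi\rangle .$$
Subtracting and applying Cauchy–Schwarz,
$$R\,|\langle u,\mathcal L\phi\rangle|\le\sqrt{2\mathcal E(u)}\;\|\psi-R\mathcal A\psi\|\le CRB\sqrt{\mathcal E(u)}.\qquad∎$$

### 4.3 Proof of Lemma 4

Here $m=0$, and the constants $C$ do not depend on $c_0$ or $C_0$. Let $\psi(q,p)=p\cdot Z(q)$, so $\|\psi\|\le2RB$. Let $\tau$ be the first $j$ such that $z_j$ is irregular or $|\Delta_j|>100c_0$. By Lemma 3, $\mathbb P(\tau\le K)\le\delta$.

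**Comparison with $\pi$.** For $1\le j\le K$, let $v_j$ be the velocity $v$ of the $j$-th step. We use two facts.

(i) Condition on the step-sizes and fix $0\le t\le s_j$. Restricted to $\{\tau\ge j\}$, the laws of $z_j$ and of $(q_{j-1}+tv_j,v_j)$ are at most $2\pi$. Indeed, both are volume-preserving images of $z_0$, and by Lemma 2 their energies are within $109c_0\le\log2$ of $\mathcal H(z_0)$.

(ii) We have $\mathbb Q_j(\tau<j)\le\delta$. This is Lemma 3 for the reversed trajectory, since $|\Delta_i-\Delta_j|\le50c_0$ for all $i\le j$ implies $|\Delta_i|\le100c_0$.

Write $u_j=u(q_j)$ and
$$D_j^2=\mathbb E[\mathbf 1_{\tau\ge j}(u_j-u_0)^2],\qquad\beta=\sqrt{c_0}\,\|u\|+\sqrt{K\delta}\,\|u\|_\infty .$$
On $\{\tau\ge j\}$, the proposal $z_j$ is accepted with probability at least $1/2$. Hence $K^{-1}\sum_jD_j\le2\sqrt{\mathcal E(u)}$. For every $\Phi\in L^2(\pi)$,
$$\Big|\mathbb E[\mathbf 1_{\tau\ge j}\,u_0\,\Phi(z_j)]-\mathbb E_\pi[u\Phi]\Big|\le C(D_j+\beta)\|\Phi\|.\tag{8}$$
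To see this, first replace $u_0$ by $u_j$, which costs $\sqrt2D_j\|\Phi\|$ by (i). The resulting expectation is $\mathbb E_{\mathbb Q_j}[\mathbf 1_{\tau\ge j}e^{\Delta_j}(u\Phi)(z_j)]$, and $z_j\sim\pi$ under $\mathbb Q_j$. Removing $e^{\Delta_j}$ costs $Cc_0\|u\|\|\Phi\|$. Removing the indicator costs $\sqrt\delta\|u\|_\infty\|\Phi\|$ by (ii).

**The mean increment of $\psi$.** In the step (1), put $\tilde p=p-sg=\partial_sq'$, so that $p'=\tilde p-\frac s2(g'-g)$. Put $J=(g'-g)\cdot Z(q')$. Then
$$\psi(z')=\tilde p\cdot Z(q')-\tfrac s2J,\qquad\partial_s\big[\tilde p\cdot Z(q')\big]=a(q',\tilde p)+J .$$
By (4), $\mathbb E[\psi(z')-\psi(z)\mid z]=\mathbb E[h\,a(z')+e\mid z]$, where
$$e=h\big(a(q',\tilde p)-a(z')\big)\mathbf 1_{s<S}-h\,a(z')\mathbf 1_{s=S}+\big(h\mathbf 1_{s<S}-\tfrac s2\big)J .$$
Let $e_j$ be this quantity for the $j$-th step. We claim that
$$\mathbb E[\mathbf 1_{\tau\ge j}e_j^2]^{1/2}\le C\sqrt{c_0}\,hB.\tag{9}$$

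We bound the three terms of $e$ on $\{\tau\ge j\}$, using (i), (6) and (7). Since $|\tilde p-p'|\le\theta$, the first is at most $h(2\theta|\nabla^2\phi(q')p'|+\theta^2|\nabla^2\phi(q')|)$, and has norm at most $C\theta hB$. The second has norm at most $Ce^{-\ell/2}hB$. For the third, write $x_t=q+tv$ and differentiate $(\nabla f(x_t)-g)\cdot Z(x_t)$:
$$J=\int_0^s\Big[v^\top\nabla^2f(x_t)Z(x_t)+(\nabla f(x_t)-g)^\top\nabla^2\phi(x_t)\,v\Big]dt .$$
By Lemma 2, $\int_0^sv^\top\nabla^2f(x_t)\,v\,dt=v\cdot(g'-g)\le8G\ell$. Cauchy–Schwarz for the form $\nabla^2f$ gives
$$J^2\le16G\ell\int_0^s(Z^\top\nabla^2f\,Z)(x_t)\,dt+8G^2S\int_0^s|\nabla^2\phi(x_t)v|^2dt .$$
By (i), (6) and $\mathbb Es\le h$, we get $\mathbb E[\mathbf 1_{\tau\ge j}J^2]\le C\theta B^2$. So the third term has norm at most $Ch\ell\sqrt\theta B$. Now (9) follows from (5).

**Summing along the trajectory.** The event $\{\tau\ge j\}$ is determined before step $j$, and $\mathbb E[u_0\psi(z_0)]=0$. Hence, for $1\le k\le K$,
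$$\mathbb E[u_0\,\psi(z_{k\wedge\tau})]=\sum_{j=1}^k\mathbb E\big[\mathbf 1_{\tau\ge j}\,u_0\,(h\,a(z_j)+e_j)\big].\tag{10}$$
On the left, the event $\{\tau<k\}$ contributes at most
$$\|u\|_\infty\sqrt\delta\,\Big(\sum_{j<k}\mathbb E[\mathbf 1_{\tau\ge j}\psi(z_j)^2]\Big)^{1/2}\le CRB\beta .$$
The event $\{\tau\ge k\}$ contributes at most $CRB(D_k+\beta)$, by (8) and $\mathbb E_\pi[u\psi]=0$. On the right we use (8), (9) and $\mathbb E_\pi[ua]=\langle u,\mathcal L\phi\rangle$. This gives
$$kh\,|\langle u,\mathcal L\phi\rangle|\le CRB(D_k+\beta)+ChB\sum_{j\le K}(D_j+\beta).$$
Averaging over $k$ and using $R\le Kh\le2R$, we obtain $|\langle u,\mathcal L\phi\rangle|\le CB(\sqrt{\mathcal E(u)}+\beta)$. This is (3) once $C\sqrt{c_0}\le1/2$. ∎

## 5 Acceptance rate

### 5.1 Proof strategy

A trajectory of duration $R$ can cross a kink about $GR$ times, with an energy error of about $hG$ each time. Adding these errors would force $hG^2R\lesssim1$, hence $K\gtrsim\kappa$, which is no better than MALA. We show that they cancel like martingale increments, so that $hG\sqrt{GR}\lesssim1$ is enough, up to logarithms.

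In the notation of (1), define
$$\Psi(z,s)=\tfrac12\big(f(q')-f(q)-s\,g\cdot v\big)-\tfrac{s^2}8|g|^2,\qquad A(z,s)=\Psi(z,s)-h\,\partial_s\Psi(z,s).$$

**Lemma 7.** *Let $b=v\cdot(g'-g)$. Then $\partial_s\Psi=\frac b2-\frac s4g\cdot g'$, and*
$$\mathcal H(z')-\mathcal H(z)=A(z,s)-A(\bar z',s).$$

*Proof.* Since $\partial_sq'=\partial_s(sv)=v-\frac s2g$, we have $\partial_s\Psi=\frac12(g'-g)\cdot(v-\frac s2g)-\frac s4|g|^2$, which is the first claim. The reversed step exchanges $(q,g)$ with $(q',g')$ and negates $v$, so it has the same value of $\partial_s\Psi$. Finally,
$$\Psi(z,s)-\Psi(\bar z',s)=f(q')-f(q)-\tfrac s2v\cdot(g+g')+\tfrac{s^2}8\big(|g'|^2-|g|^2\big)=\mathcal H(z')-\mathcal H(z).\quad∎$$

For an exponential step of mean $h$, integration by parts gives $\mathbb E[A(z,s)\mid z]=\Psi(z,0)=0$. The energy error is therefore a forward martingale minus a backward one, with no remainder. Capping the steps adds only an exponentially small mean.

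### 5.2 Proof of Lemma 2

Substitute $x=q+p/G$ and use convexity:
$$\mathbb E_\pi\,e^{f(q+p/G)-f(q)}=\mathbb E_{(x,p)\sim\pi}\,e^{2(f(x)-f(x-p/G))}\le\mathbb E_\pi\,e^{2\nabla f(x)\cdot p/G}\le e^2 .$$
Markov's inequality for both signs gives the first claim.

Let $z$ be regular. Convexity gives $|g\cdot p|\le G\ell$. Since $|v-p|\le\theta$, we have $g\cdot v\ge-G(\ell+\theta)$ and $f(q+v/G)\le f(q)+\ell+\theta$. The slope $\nabla f(q+tv)\cdot v$ is nondecreasing in $t$. At $t=s$ it is at most
$$\frac{f(q+v/G)-f(q+sv)}{1/G-s}\le\frac{G(\ell+\theta)(1+\theta)}{1-\theta}\le4G\ell ,$$
where we used $f(q+sv)\ge f(q)+s\,g\cdot v$. Thus the drift changes the energy by at most $4\theta\ell$, and each half kick by at most $2\theta\ell+\theta^2/8$. The total is at most $9\theta\ell\le9c_0$. ∎

### 5.3 Proof of Lemma 3

Put $A_i=A(z_{i-1},s_i)$ and $\Sigma_j=\sum_{i\le j}A_i$. Let $\Sigma_j^*$ be the same sum for the trajectory reversed from $z_j$. By Lemma 7, $\Delta_j=\Sigma_j-\Sigma_j^*$.

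**Quadratic variation.** Convexity gives $0\le f(q')-f(q)-s\,g\cdot v\le sb$. Therefore
$$|A_i|\le\tfrac12Sb_i+\theta^2,\qquad b_i=v_i\cdot(g_i-g_{i-1})\ge0,\qquad g_i=\nabla f(q_i).$$
If $z_{i-1}$ is regular, Lemma 2 gives $|A_i|\le5\theta\ell$. Moreover, by (4),
$$|\mathbb E[A_i\mid z_{i-1}]|=he^{-\ell}|\partial_s\Psi(z_{i-1},S)|\le e^{-\ell}.$$

Suppose that $z_0,\dots,z_{j-1}$ are regular. Since $v_i-v_{i+1}=\frac12(s_i+s_{i+1})g_i$, summation by parts gives
$$\sum_{i\le j}b_i=v_j\cdot g_j-v_1\cdot g_0+\sum_{i=1}^{j-1}\frac{s_i+s_{i+1}}2|g_i|^2\le8G\ell+KSG^2 .$$
By (5), $\sum_{i\le j}|A_i|\le6K\theta^2$. Hence
$$\sum_{i\le j}A_i^2\le30K\theta^3\ell\le\sigma^2,\qquad\text{where }\sigma:=8c_0/\ell\ge5\theta\ell .$$

**A tail bound.** For $\lambda=\pm1/(2\sigma)$, the process
$$N_j=\prod_{i\le j}\big(1+\lambda A_i\mathbf 1_{z_{i-1}\text{ regular}}\big)\exp(-|\lambda|e^{-\ell})$$
is a positive supermartingale, so $\mathbb P(\log N_j>\ell)\le e^{-\ell}$. When $z_0,\dots,z_{j-1}$ are regular, the inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives $\log N_j\ge\lambda\Sigma_j-\frac14-|\lambda|Ke^{-\ell}$. Since $2\sigma(\ell+\frac14)+Ke^{-\ell}\le25c_0$,
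$$\mathbb P\big(z_0,\dots,z_{j-1}\text{ regular},\ |\Sigma_j|>25c_0\big)\le2e^{-\ell}.\tag{11}$$

**The first failure.** Consider the event that $j$ is the first index at which $z_j$ is irregular or $|\Delta_j|>50c_0$. For $j=0$, it has probability at most $15e^{-\ell}$. For $j\ge1$, Lemma 2 gives $|\Delta_j|\le59c_0$ on this event, so $\mathbb P\le2\mathbb Q_j$ there. One of three things happens.

- The state $z_j$ is irregular. This has probability at most $30e^{-\ell}$, since $z_j\sim\pi$ under $\mathbb Q_j$.
- All of $z_0,\dots,z_j$ are regular and $|\Sigma_j|>25c_0$. This has probability at most $2e^{-\ell}$, by (11).
- All of $z_0,\dots,z_j$ are regular and $|\Sigma_j^*|>25c_0$. This has probability at most $4e^{-\ell}$, by reversal and (11).

Summing over $j\le K$ proves the lemma. ∎

## 6 Lower bounds

### 6.1 Proof of Theorem 3(a) and (b)

Let $\varphi$ be $y/\rho$ clipped to $[-1,1]$, and start from $\mu_0=(1+\varphi)\mu$. By the spectral theorem, the mean of $\varphi$ after $n$ lazy steps is at least $\|\varphi\|^2-n\mathcal E(\varphi)/2$. Since $\|\varphi\|^2\ge1/e$ and $\mu(\varphi)=0$, TV error $1/10$ requires
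$$n\ge c/\mathcal E(\varphi).\tag{12}$$
Leapfrog steps of total size $T$ move $y$ by at most $T|p_y|+T^2/\rho$. They therefore change $\varphi$ by at most $(2+|p_y|)\min\{1,T/\rho\}$. The initial momentum $p_y$ is independent of the steps and of the $x$-trajectory. Also, by reversal, the stationary probability that a proposal lies in a set $E$ and is accepted is at most $\pi(E)$.

**(a)** A MALA proposal satisfies $|x_1-x_0-hp_x|=h^2/2$. So either $|p_x|\ge h/4$, or one of $|x_0|,|x_1|$ is at least $h^2/8$. The acceptance probability is thus at most $Ce^{-ch^2}$. By Cauchy–Schwarz, $\mathcal E(\varphi)\le Ce^{-ch^2/2}h^2/\rho^2\le C/\rho^2$, and (12) concludes.

**(b)** Put $V=(p_x^2+2|x|)^{1/2}$, $\lambda^2=8\log\rho$ and $T_K=\sum_{i\le K}s_i$. Both $\pi(V>\lambda)$ and $\mathbb P(T_K>\lambda^2Kh)$ are at most $C\rho^{-2}$. Hence
$$\mathcal E(\varphi)\le C\lambda^4\min\Big\{1,\frac{K^2h^2}{\rho^2}\Big\}\,\bar P+\frac C{\rho^2},\qquad\bar P=\frac1K\sum_{k=1}^K\mathbb P(V(z_k)\le\lambda).\tag{13}$$
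We show that $\bar P\le C\lambda^3(Kh^3)^{-1/2}$.

Split the trajectory into *flights* $j=0,1,\dots$, the maximal runs of states on which $x$ keeps its sign. Leapfrog is exact for a constant force. So during flight $j$, the value $V=V_j$ is constant and the states lie on a parabola, which reaches $x=0$ after a time $t_j\le2V_j$.

Let the last state of the flight occur at time $t_j-\alpha_j$ and the next state at time $t_j+\sigma_j$. The times form a Poisson process. Hence $\alpha_j=\min\{\alpha_j',t_j\}$, where $\alpha_j'$ and $\sigma_j$ are exponential with mean $h$, independent of each other and of the earlier flights. The two half kicks of the crossing step cancel, and a direct computation gives
$$V_{j+1}^2=(V_j+\sigma_j-\alpha_j)^2+2\alpha_j\sigma_j,\qquad t_{j+1}=V_{j+1}+V_j-\alpha_j.\tag{14}$$
Thus $V_j\ge W_j$, where $W_0=0$ and $W_{j+1}=(W_j+\sigma_j-\alpha_j')_+$ is a reflected symmetric random walk.

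Let $N$ be the number of flights that meet $z_0,\dots,z_K$. It is a bounded stopping time, and $\mathbb EW_N^2\le2h^2\mathbb EN$. Let $\nu=\mathbb E\#\{j<N:V_j\le\lambda\}$. For the convex function $\Gamma(w)=\int_0^{w_+}\min\{t,2\lambda\}\,dt$, the process $\Gamma(W_j)$ is a submartingale. Its mean increment is at least $ch^2$ when $W_j\le\lambda$, because $h\le1\le\lambda$. Therefore
$$ch^2\nu\le2\lambda\,\mathbb EW_N\le2\lambda h\sqrt{2\,\mathbb EN}.$$

By (14), $V_j\le t_j+t_{j-1}$ for $j\ge1$, and $\sum_{j\le N-2}t_j\le T_K$. So at most $2+2T_K$ of the $N$ flights have $V_j>\lambda$, and $\mathbb EN\le\nu+2+2Kh$. Solving for $\nu$ gives $\nu\le C\lambda^2(h^{-2}+\sqrt{K/h})$.

A flight with $V_j\le\lambda$ contains at most $1+2\lambda/h$ states in conditional expectation. Hence
$$\bar P\le\min\big\{1,\;C\lambda^3\big((Kh^3)^{-1}+(Kh^3)^{-1/2}\big)\big\}\le C\lambda^3(Kh^3)^{-1/2}.$$
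With $T=Kh$, inequality (13) becomes
$$\mathcal E(\varphi)/K\le C\lambda^7\,T^{-3/2}\min\{1,T^2/\rho^2\}+C\rho^{-2}\le C\lambda^7\rho^{-3/2}.$$
A lazy iteration costs at least $K/4$ gradients on average, so (12) proves (b). ∎

### 6.2 Proof of Theorem 3(c)

The target is concentrated near a random cone with $n$ faces. A query reveals at most one face, and an algorithm that has seen few faces cannot leave the direction of its initial point without violating a hidden one.

**The instances.** Let $D$ be a large universal constant, let $d=G=Dn$, and let $n\to\infty$. For unit vectors $a=(a_1,\dots,a_n)$, put
$$F_a(x)=G\max\{0,a_1\cdot x,\dots,a_n\cdot x\},\qquad\mu_a=e^{-F_a}\nu/Z_a .$$
For $m=1$, let $\nu$ be the standard Gaussian. For $m=0$, let the potential of $\nu$ equal $|x|^2/2$ on $\{|x|\le2\sqrt d\}$ and continue with radial slope $2\sqrt d$ outside. In both cases, $\nu$ is known to the algorithm, is rotation invariant, and gives mass at least $1-e^{-cd}$ to $\{\sqrt d/2\le|x|\le2\sqrt d\}$. As a subgradient of $F_a$, the oracle returns $0$ if $F_a(x)=0$, and otherwise $Ga_i$ for the first maximizing index.

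Let $U$ be the uniform law on the sphere. Draw $(x_0,w,a)$ from the law proportional to
$$\nu(dx_0)\;Ge^{-Gw}\mathbf 1_{w>0}\,dw\;\prod_i\mathbf 1_{a_i\cdot x_0\le w}\,U(da_i).$$
Given $a$, we have $x_0\sim\mu_a$. Given $(x_0,w)$, the $a_i$ are independent with law $U'=U(\cdot\mid a\cdot x_0\le w)$.

The marginal of $a$ has density proportional to $Z_a$, and $\int Z_a\,dU^{\otimes n}\ge2^{-n}$. So $Z_a\ge4^{-n}$ with probability at least $1-2^{-n}$. On this event, $\mu_a\le4^ne^{-F_a}\nu$, which has three consequences for large $D$.

- A draw from $\mu_a$ is *typical* with probability $1-o(1)$, meaning that $F_a(x)\le2n$ and $\sqrt d/2\le|x|\le2\sqrt d$.
- Every circular cone of half-angle $\pi/3$ has $\mu_a$-mass at most $4^ne^{-d/8}=o(1)$.
- The Poincaré constant of $\mu_a$ is $O(1)$.

For $m=1$, the last point holds with $R=1$ by strong log-concavity. For $m=0$, the restriction of $\mu_a$ to the ball of radius $2\sqrt d$ is $1$-strongly log-concave. We then use Milman's stability theorem [M]: two log-concave laws at TV distance at most $1/2$ have Poincaré constants within a universal factor of each other. Thus these instances have $\kappa=O(n^2)$.

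**Few queries cannot change the direction.** Suppose that an algorithm knows $(x_0,w)$, makes $t=\lfloor10^{-4}n\rfloor$ queries and outputs $x$. We strengthen the oracle. At a query $y\ne0$, it reveals the vector that maximizes $a_i\cdot y$ among those not yet revealed, along with its index. Together with the earlier answers, this determines the true answer.

By induction, after $j$ queries the hidden vectors are independent, with law $U'$ conditioned on a known set $E_j$. Given the past, the ratio $U'(E_j)/U'(E_{j-1})$ is distributed as the maximum of $n-j+1$ uniform variables. Hence
$$\mathbb E\,U'(E_t)=\prod_{j=1}^t\frac{n-j+1}{n-j+2}=1-\frac t{n+1}.$$
By Markov's inequality, $U'(E_t)\ge0.995$ with probability at least $0.98$.

Suppose that $|x|\ge\sqrt d/2$ and that the angle between $x$ and $x_0$ exceeds $0.1$. The set $\{a:a\cdot x_0\le0,\ a\cdot x>2/D\}$ then has $U'$-measure at least $0.1/(2\pi)-C/D\ge0.01$. If $U'(E_t)\ge0.995$, one of the $n-t$ hidden vectors lies in this set with probability $1-o(1)$, and then $F_a(x)>2n$. Therefore
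$$\mathbb P\big(x\text{ is typical and }\angle(x,x_0)>0.1\big)\le0.02+o(1).\tag{15}$$

**A correct algorithm must change the direction.** Draw an independent uniform unit vector $e$, and let $H$ be the half-space bounded by $e^\perp$ that contains $x_0$. The hyperplane $e^\perp$ separates two points with probability equal to their angle divided by $\pi$. By (15),
$$\mathbb P(x\text{ is typical},\ x\notin H)\le0.02+0.1/\pi+o(1)<0.06.\tag{16}$$

Given $(a,H)$, the point $x_0$ has law $\mu_a(\cdot\mid H)$. This law is $10$-warm unless $\mu_a(H)<1/10$, which has probability at most $1/10$. An independent draw from $\mu_a$ is typical and outside $H$ with probability at least $1/3-o(1)$. So the output of a correct algorithm is typical and outside $H$ with probability at least $1/3-1/10-1/10-o(1)$, counting only valid instances.

If the algorithm makes at most $t/20$ queries in expectation on every valid instance, stopping it after $t$ queries lowers this probability by at most $0.05$. More than $0.08$ remains, which contradicts (16). Hence $\Omega(n)=\Omega(\sqrt\kappa)$ queries are necessary. ∎

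## 7 Examples of Lipschitz potentials

**Ridge separable functions.** Let $F(q)=\sum_{i=1}^nu_i(a_i\cdot q)$, where the $u_i$ are convex and $1$-Lipschitz. This covers the logistic, hinge, absolute and quantile losses. If $A$ has rows $a_i$, then $G\le\sqrt n\,\|A\|_{\rm op}$. With the prior $\mathcal N(0,I_d/m)$, Theorem 2 gives a warm-start complexity of
$$\tilde O\big(1+\sqrt{n/m}\;\|A\|_{\rm op}\big).$$
For unit vectors $a_i$, this is $\tilde O(1+n/\sqrt m)$ in every dimension. The bound of [CGJ] for the logistic loss is $\tilde O(d^{1/4}(1+n/m))$.

**Convex bodies.** Let $\mathcal K$ be a convex body containing the unit ball. Let $\|\cdot\|_{\mathcal K}$ be its gauge, and let $R_{\mathcal K}^2$ be the Poincaré constant of its uniform law. The potential $f=2d(\|q\|_{\mathcal K}-1)_+$ is convex and $2d$-Lipschitz. If $t$ is exponential with rate $2d$, then
$$\int e^{-f}=\operatorname{vol}(\mathcal K)\,\mathbb E(1+t)^d\in\big[\tfrac32\operatorname{vol}(\mathcal K),\;2\operatorname{vol}(\mathcal K)\big].$$
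Thus a draw from $\mu$ lies in $\mathcal K$ with probability at least $1/2$, and is then uniform. Otherwise it is a $3$-warm start for another attempt. By [M], we may take $R=CR_{\mathcal K}$.

From a warm start, jittered HMC therefore samples $\mathcal K$ with $\tilde O((dR_{\mathcal K})^{3/2})$ evaluations of the gauge and its gradient, and balanced HMC with $\tilde O(dR_{\mathcal K})$. For a polytope, an evaluation is one matrix–vector product. The diffusive sampler of [KVZ] takes $\tilde O(d^2R_{\mathcal K}^2)$ queries, although it needs only a membership oracle.

## Appendix A. Reduction to smooth potentials

Let $F_i$ be the convolution of $F$ with $\mathcal N(0,I_d/i)$. It is convex, $G$-Lipschitz and $C^\infty$ with bounded Hessian, and $F_i\to F$ uniformly. The corresponding targets $\mu_i$ satisfy $d\mu_i/d\mu\to1$ uniformly. For large $i$, the Poincaré constant of $\mu_i$ is at most $2R^2$ and the initial law is $2M$-warm for $\mu_i$. Sections 3–5 therefore apply to $\mu_i$ with the parameters of Theorems 1 and 2.

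Run either algorithm for $F$ and for $F_i$, with the same initial point and the same randomness, for the stated number of iterations. There are almost surely finitely many gradient evaluations. For any fixed step-sizes and any fixed sequence of acceptance or kick decisions, the state within an iteration is a volume-preserving image of its starting state. So every evaluation point of the run for $F$ has an absolutely continuous law, and is almost surely a point where $F$ is differentiable.

At such a point $x$, convexity and uniform convergence give $\nabla F_i(x_i)\to\nabla F(x)$ whenever $x_i\to x$, because every limit point of these gradients is a subgradient of $F$ at $x$. Ties in the random decisions have probability zero. By induction over the operations, the output for $F_i$ converges almost surely to the output for $F$. The TV distance is jointly lower semicontinuous under weak convergence, so the error bounds for $\mu_i$ pass to $\mu$. ∎
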